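\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\newcommand{\e}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\dd}{{\rm d}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\IK}{{\cal I}_K}
\newcommand{\qed}{\hfill$\Box$}

\begin{document}

\title{\bf On optimal tests of normality against infinitely divisible alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\footnotetext{{\em Mathematics Subject Classification 2020.} Primary 62G10; Secondary 62C20, 60E07, 62M07}

\begin{abstract}
We show that a Winsorized empirical moment generating function yields a test of normality that competes, uniformly over self-decomposable laws and over increments of jump diffusions, with the best test for the unknown alternative. It loses a factor of order at most $(\log n)^{1/4}$ in sample size, and no test loses less. For log-convex L\'evy densities the loss can be reduced to a constant. The number of observations needed to detect the jumps is determined explicitly from the L\'evy measure.
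\end{abstract}

\section{Introduction}\label{intro}

The many available tests of normality are compared mostly by simulation, see the review \cite{ebner}. Theory seems to offer little guidance, since every test has appreciable local power in only finitely many directions \cite{janssen}. However, the alternatives of interest are not arbitrary. The Student, stable, Laplace, logistic, gamma, lognormal, Gumbel and generalized hyperbolic laws are all infinitely divisible. Moreover, testing normality within the infinitely divisible laws amounts to asking whether a discretely observed L\'evy process has jumps. This paper determines how close a single test can come to being optimal against all such alternatives at once.

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.) with law $P$, and let ${\cal N}$ be the class of non-degenerate normal laws. The hypothesis is
\[
H_0: P\in{\cal N}.
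\]
Put $\overline X_n=n^{-1}\sum_j X_j$, $S_n^2=n^{-1}\sum_j(X_j-\overline X_n)^2$ and $Y_{n,j}=(X_j-\overline X_n)/S_n$. Our point of departure is the statistic
\[
T_{n,\beta}=n\int_\RR\Big(\frac1n\sum_{j=1}^n\e^{tY_{n,j}}-\e^{t^2/2}\Big)^2\e^{-\beta t^2}\,\dd t
\]
of Zghoul \cite{zghoul}. For $\beta>2$, Henze and Koch \cite{hk} found its limit laws under $H_0$ and under contiguous alternatives, and they proved consistency when the moment generating function is finite. The simulations in \cite{zghoul} and \cite{hj} show high power against heavy tails. This raises the question whether the moment generating function has an optimality property, and which weight function it requires.

We need a benchmark. Write $H^2(P,P')=\int(\sqrt{\dd P}-\sqrt{\dd P'})^2$ for the squared Hellinger distance, and let
\[
d(P)=\inf_{N\in{\cal N}}H(P,N).
\]
Total variation distance is bounded by $H$, and $H^2$ is subadditive on products. So a level-$\alpha$ test has power at most $\alpha+\sqrt n\,d(P)$ at $P$. Even a test designed for the single alternative $P$ therefore needs of the order $d^{-2}(P)$ observations.

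We also have to exclude fine lattice structure, which no test can detect uniformly (see Remark \ref{remlattice}). Let $\sigma^2\ge0$ and $\nu$ denote the Gaussian variance and the L\'evy measure of an infinitely divisible law. For $K\ge1$, let $\IK$ be the class of those laws for which $\nu=\nu_1+\nu_2$, where $\nu_1$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$, and where, for each $s>0$,
\begin{equation}\label{class}
\sigma^2+\int\min(x^2,s^2)\,\nu_1(\dd x)\le s^2\quad\Longrightarrow\quad\int\min(x^2,s^2)\,\nu_2(\dd x)\le Ks^2.
\end{equation}
This class is affine invariant and involves no moment condition. It contains
\begin{itemize}
\item every self-decomposable law (take $\nu_2=0$, see Corollary 15.11 of \cite{sato});
\item every infinitely divisible law with $\nu(\RR)\le K$;
\item the increments, over any time step $\Delta\le1$, of every L\'evy process with $\sigma>0$ and $\int\min(x^2/\sigma^2,1)\,\nu(\dd x)\le K$, however irregular $\nu$ may be.
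\end{itemize}

Our test Winsorizes the residuals. Let $\varphi$ be the standard normal density, write $\Phi$ both for the standard normal law and for its distribution function, and put $\overline\Phi=1-\Phi$. Define $r_n$, $c=c_n$ and $y^*$ by
\[
r_n=(\log n)^{1/4},\qquad n\overline\Phi(c)=r_n,\qquad y^*=\max(-c,\min(y,c)).
\]
With $M_n^*(t)=n^{-1}\sum_j\exp(tY_{n,j}^*)$ and $M_0^*(t)=\int\exp(ty^*)\,\Phi(\dd y)$, the statistic is
\begin{equation}\label{stat}
T_n^*=n\int_{-c}^c\big(M_n^*(t)-M_0^*(t)\big)^2w(t)\,\dd t,\qquad
w(t)=\exp\Big(-2t^2+\frac{(2|t|-c)_+^2}2\Big).
\end{equation}
Thus $w$ is the Gaussian weight for the boundary value $\beta=2$, continued log-linearly beyond $|t|=c/2$. We set $T_n^*=\infty$ if $S_n=0$. The null distribution of $T_n^*$ is free of parameters, and we reject $H_0$ if $T_n^*$ exceeds its $(1-\alpha)$-quantile $q_n$, where $0<\alpha<1$ is fixed.

The main result is that this test is consistent against \emph{every} sequence $P_n\in\IK$ with
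\[
\frac{n\,d^2(P_n)}{(\log n)^{1/4}}\to\infty,
\]
and that the factor $(\log n)^{1/4}$ cannot be lowered by any test, even if only self-decomposable alternatives are admitted. For log-convex L\'evy densities, which include those of all the named laws above, a refinement of the test needs only $nd^2(P_n)\to\infty$. We also express $d(P)$, up to constants, through $\nu$. In contrast, the test based on $T_{n,\beta}$ loses a power of $n$ for each $\beta>2$.

Well-known tests for jumps are those of \cite{bns}, \cite{leemyk} and \cite{aj09}. They allow for stochastic volatility, which we do not, and they are studied as $\Delta\to0$. The smallest detectable size of an individual jump is found in \cite{llp}. Fisher information in models with stable-like jumps is computed in \cite{aj08}, and \cite{reiss} obtains separation rates for tests on the characteristics of a L\'evy process. The problem is also related to the detection of sparse normal mixtures \cite{ingster,donoho}. There, with a known null distribution, \cite{caiwu} identifies the detection boundary through the Hellinger distance up to factors $n^{o(1)}$, and \cite{jiang} bounds the order of the nonparametric likelihood ratio statistic between $(\log n)^{1/2}$ and $\log n$ under conditions on the support. We know of no earlier result that compares one test with the benchmark $d(P)$ uniformly over L\'evy measures. From minimax testing theory \cite{ingsus} we borrow the second moment method and the principle that searching $k$ directions costs a factor $\sqrt k$. Here $k$ turns out to be of order $c\sim(2\log n)^{1/2}$.

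Section \ref{secdist} computes $d(P)$, and Section \ref{secnull} studies $T_n^*$ at and near the hypothesis. The upper and the lower bound are proved in Section \ref{secopt}, and Section \ref{secconvex} treats log-convex L\'evy densities. Two technical lemmas are proved in Section \ref{secproofs}. Examples and open questions follow in Section \ref{secrem}.

Throughout, $C$ denotes constants that depend at most on $K$ and $\alpha$. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Statements involving $c$ are meant for large $n$. Notice that $c^2\le2\log n$, $c\asymp r_n^2$ and $c\,\e^{c^2/2}\asymp n/r_n$. We abbreviate $\int f\,\dd P$ to $Pf$ and write $\widehat P$ for the Fourier transform of $P$.

\section{The distance from normality}\label{secdist}

Call an infinitely divisible law $P$ \emph{standardized} if
\[
\log\widehat P(u)=-\frac{\sigma^2u^2}2+\int\big(\e^{\ii ux}-1-\ii ux{\bf 1}\{|x|\le1\}\big)\nu(\dd x),\qquad
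\sigma^2+\int_{|x|\le1}x^2\,\nu(\dd x)=1.
\]
For such a law, let $\nu_>$ be the restriction of $\nu$ to $\{|x|>1\}$, and put
\[
\kappa_k=\int_{|x|\le1}x^k\,\nu(\dd x),\qquad\delta=|\kappa_3|+\kappa_4,\qquad\lambda=\nu_>(\RR),
\]
\[
p(x)=\int\varphi(x-a)\,\nu_>(\dd a),\qquad J=\int\frac{p^2}{\varphi+p}.
\]
By the Cauchy--Schwarz inequality, $\kappa_3^2\le\kappa_4$ and $\lambda^2/(1+\lambda)\le J\le\lambda$. Removing the jumps larger than one in absolute value leaves a law $Q$ with mean 0 and variance 1, and
\begin{equation}\label{decomp}
P=\e^{-\lambda}Q+Q*G,\qquad G=\e^{-\lambda}\sum_{k\ge1}\frac{\nu_>^{*k}}{k!}.
\end{equation}

Near ${\cal N}$, standardization is always possible. Indeed, if infinitely divisible laws converge weakly to $\Phi$, then $\nu(|x|>s)\to0$ and $\sigma^2+\int_{|x|\le s}x^2\,\dd\nu\to1$ for each $s>0$ (Theorem 8.7 of \cite{sato}). The square root of the last expression is eventually a nondecreasing map of $[1/2,2]$ into itself, so it has a fixed point. Dividing by the fixed point and shifting gives standardized laws with $\delta+\lambda\to0$, which again converge to $\Phi$. In particular, $d(P)$ is bounded away from zero on those $P\in\IK$ that have no affine image covered by the next result.

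\begin{theo}\label{thdist}
There is $\eta=\eta(K)>0$ such that each standardized $P\in\IK$ with $\delta+\lambda\le\eta$ satisfies
\[
d^2(P)\ \asymp\ H^2(P,\Phi)\ \asymp\ \kappa_3^2+\kappa_4^2+\int\frac{p^2}{\varphi+p}.
\]
\end{theo}

The small jumps are handled by the following Edgeworth-type bound, which is proved in Section \ref{secproofs}.

\begin{lemma}\label{lemsmall}
If $P\in\IK$ is standardized and $\delta+\lambda\le\eta(K)$, there is a measure $R$ with $R(\RR)\lesssim\delta^3$ such that
\[
|Q-\Phi|(\dd x)\le C\delta\,\e^{4|x|}\varphi(x)\,\dd x+R(\dd x),\qquad Q\ge\tfrac12\Phi-R.
\]
Moreover, $H(Q,\Phi)\lesssim\delta$.
\end{lemma}

{\sc Proof of Theorem \ref{thdist}.} Let $P^\circ$ have density $(\varphi+p)/(1+\lambda)$. This law arises from $P$ by replacing $Q$ with $\Phi$ and conditioning on at most one large jump. Convolution does not increase $H$, and two or more large jumps have probability at most $\lambda^2$. Hence
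\begin{equation}\label{pcirc}
H(P,P^\circ)\lesssim\delta+\lambda.
\end{equation}
Since $J/4\le\int(\sqrt{\varphi+p}-\sqrt\varphi)^2\le J$, it follows that
\begin{equation}\label{twosided}
\tfrac12\sqrt J-C(\delta+\lambda)\le H(P,\Phi)\le\sqrt J+C(\delta+\lambda).
\end{equation}
As $\lambda^2\lesssim J$, we obtain $d^2(P)\le H^2(P,\Phi)\lesssim\delta^2+J$.

For the converse, let $N={\rm N}(\mu,\tau^2)$ satisfy $h:=H(P,N)\le H(P,\Phi)$. If $\eta$ is small, then $h$ is small and $(\mu,\tau)$ is close to $(0,1)$. Since $|\widehat P-\widehat N|\le2h$, the continuous function $f=\log\widehat P-\log\widehat N$ with $f(0)=0$ is $O(h)$ on $[-2,2]$. A fourth difference removes the normal parts:
\[
f(2u)-4f(u)+6f(0)-4f(-u)+f(-2u)=16\int\sin^4(ux/2)\,\nu(\dd x).
\]
Integration over $u\in[0,1]$ gives $\kappa_4+\lambda=\int\min(x^4,1)\,\dd\nu\lesssim h$. Therefore
\[
f(u)=-\ii\mu u+\frac{\tau^2-1}2u^2+\frac{\kappa_3}6(\ii u)^3+O(h),\qquad|u|\le2,
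\]
so that $|\mu|+|\tau-1|+|\kappa_3|\lesssim h$. Thus $H(P,\Phi)\le h+H(N,\Phi)\lesssim h$, and (\ref{twosided}) yields $\delta+\sqrt J\lesssim h$. Take the infimum over $N$. \qed

\section{The behavior of $T_n^*$ at and near the hypothesis}\label{secnull}

We work in ${\cal H}=L^2([-c,c],w(t)\,\dd t)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The seminorm obtained by integrating over $[-4,4]$ only is denoted by $\|\cdot\|_0$. For $x\in\RR$, let $g(x)\in{\cal H}$ be the positive function $t\mapsto\exp(tx^*)$, and put $a_n=\Phi\|g\|^2$.

The next lemma explains the weight $w$. By b), the noise is bounded in every direction. By c), the large jumps produce a signal as strong as their contribution to the Hellinger distance.

\begin{lemma}\label{lemweight}
\begin{enumerate}
\item[a)] $\sup_x\|g(x)\|^2\lesssim n/r_n$ and $a_n\lesssim r_n^2$.
\item[b)] $\Phi\langle g,v\rangle^2\lesssim\|v\|^2$ for $v\in{\cal H}$. Equivalently, $\|\Phi(fg)\|^2\lesssim\Phi f^2$ for $f\in L^2(\Phi)$.
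\item[c)] If $p$ is the convolution of $\varphi$ with any finite measure, then
\[
\int\frac{p^2}{\varphi+p}\ \lesssim\ \Big\|\int g(x)p(x)\,\dd x\Big\|^2+\frac{r_n}n.
\]
\end{enumerate}
\end{lemma}

{\sc Proof.} a) Let $\psi(u)=\max_{|x|\le c}(ux-x^2/2)$. Then $w(t)=\e^{-\psi(2t)}$ and $\psi'(u)=u^*$. Hence $\e^{2tx^*}w(t)\le\e^{c^2/2}$ and $\|g(x)\|^2\le2c\,\e^{c^2/2}\lesssim n/r_n$. For $|u|\le2c$, Mills' inequality gives
\begin{equation}\label{mills}
M_0^*(u)\le\e^{u^2/2}\,\overline\Phi(|u|-c)+2\e^{c|u|}\,\overline\Phi(c)\lesssim\frac{\e^{\psi(u)}}{1+(|u|-c)_+}.
\end{equation}
So $a_n=\int_{-c}^cM_0^*(2t)w(t)\,\dd t\lesssim c$.

b) We have to bound the operator on $L^2([-c,c],\dd t)$ with kernel $L(s,t)=M_0^*(s+t)\sqrt{w(s)w(t)}$. Since $\psi$ is convex and $\psi'$ is 1-Lipschitz,
\[
\tfrac12\psi(2s)+\tfrac12\psi(2t)-\psi(s+t)\ge\tfrac18\big((2s)^*-(2t)^*\big)^2.
\]
Together with (\ref{mills}), this shows
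\[
L(s,t)\lesssim\frac{\exp\big(-((2s)^*-(2t)^*)^2/8\big)}{1+(|s+t|-c)_+}.
\]
Cut $[-c,c]$ at $\pm c/2$. Up to symmetry there are four blocks. For $|s|,|t|\le c/2$, the bound is the convolution kernel $\e^{-(s-t)^2/2}$. For $s=c/2+s'$ and $t=c/2+t'$ with $s',t'\ge0$, it is $1/(1+s'+t')$, and Hilbert's inequality applies. For $s=c/2-s'$ and $t=c/2+t'$ with $0\le s'\le c$, it is at most the square-integrable function $(1+s')\e^{-s'^2/2}/(1+t')$. For $s\le-c/2$ and $t\ge c/2$, it is $\e^{-c^2/2}$. Each block therefore has bounded norm.

c) Put $k(x,y)=\langle g(x),g(y)\rangle=\int_{-c}^c\e^{2tz}w(t)\,\dd t$, where $z=(x^*+y^*)/2$. We claim that
\begin{equation}\label{kernel}
k(x,y)\gtrsim\frac{\e^{z^2/2}}{\min(1,\,c-|z|+1/c)}.
\end{equation}
Let $z\ge0$. The integrand is at least $\e^{z^2/2-2}$ on $[z/2-1,z/2]$. If $b:=c-z+1/c\le1$, the same bound holds on $[c/2,c/2+1/(2b)]\subset[c/2,c]$. This proves (\ref{kernel}).

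The function $f(x)=\e^{x^2/4}p(x)$ is a positive mixture of translates of $\e^{-x^2/4}$, so
\[
f(x+y)+f(x-y)\ge2\e^{-y^2/4}f(x).
\]
Let $|x|\le c-1/c$ and $h=\min(1,c-|x|)$. For $|y-x|\le h$, the denominator in (\ref{kernel}) is at most $3h$, and $z^2/2\ge(x^2+y^2)/4-1/8$. Hence
\[
\int k(x,y)p(y)\,\dd y\gtrsim\frac{\e^{x^2/4}}h\int_{x-h}^{x+h}f(y)\,\dd y\gtrsim\e^{x^2/2}p(x).
\]
Consequently $I:=\|\int gp\|^2=\iint k(x,y)p(x)p(y)\,\dd x\,\dd y\gtrsim\int_{|x|\le c-1/c}p^2/\varphi$.

If $x,y>c-1/c$, then (\ref{kernel}) gives $k(x,y)\gtrsim n/r_n$. So the tail mass $m=\int_{x>c-1/c}p$ satisfies $m\le m^2n/r_n+r_n/n\lesssim I+r_n/n$, and likewise for the left tail. Finally, use $p^2/(\varphi+p)\le\min(p^2/\varphi,p)$. \qed

\medskip

For $\theta=(\mu,\tau)$, let $g_\theta(x)=g((x-\mu)/\tau)$. Put $\theta_0=(0,1)$, $\hat\theta=(\overline X_n,S_n)$ and $\Theta_n=\{\theta:|\theta-\theta_0|\le n^{-2/5}\}$. Writing $\BE_nf=n^{-1}\sum_jf(X_j)$, define
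\[
W_\theta=\sqrt n(\BE_ng_\theta-\Phi g),\qquad Z=\sqrt n(\BE_ng-Pg),\qquad m_\theta=\sqrt n(Pg_\theta-\Phi g).
\]
Then $T_n^*=\|W_{\hat\theta}\|^2$.

\begin{lemma}\label{lemnoise}
Let $P=P_n$ be any laws with $H^2(P,\Phi)=O(n^{-2/5})$, and put $\Gamma=\max(1,nH^2(P,\Phi)/r_n)$. Under $P$, the following holds.
\begin{enumerate}
\item[a)] $\BE\langle Z,v\rangle^2\lesssim\Gamma\|v\|^2$ for $v\in{\cal H}$, \ $\|Z\|=\sqrt{a_n}+O_\PP(\sqrt\Gamma)$, \ and $\|Z\|_0=O_\PP(1)$.
\item[b)] $\sup_{\Theta_n}\|W_\theta-Z-m_\theta\|=o_\PP(\sqrt\Gamma)$.
\item[c)] There are linear maps $A:\RR^2\to{\cal H}$ of bounded norm such that $v_\theta:=m_{\theta_0}+\sqrt n\,A(\theta-\theta_0)$ satisfies $\sup_{\Theta_n}\|m_\theta-v_\theta\|=o(\sqrt\Gamma)$.
\end{enumerate}
\end{lemma}

{\sc Proof.} a) For bounded $f$, the triangle inequality gives
\begin{equation}\label{change}
\big|(Pf^2)^{1/2}-(\Phi f^2)^{1/2}\big|\le H(P,\Phi)\sup|f|.
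\end{equation}
By Lemma \ref{lemweight}, therefore, $P\langle g,v\rangle^2\lesssim\Gamma\|v\|^2$ and $(P\|g\|^2)^{1/2}=\sqrt{a_n}+O(\sqrt\Gamma)$. The first bound implies $\|Pg\|^2\lesssim\Gamma$, so $s:=(\BE\|Z\|^2)^{1/2}=\sqrt{a_n}+O(\sqrt\Gamma)$. With $\bar g_j=g(X_j)-Pg$,
\[
\BV\big(\|Z\|^2\big)\le n^{-1}\BE\|\bar g_1\|^4+2\BE\langle\bar g_1,\bar g_2\rangle^2\lesssim\Gamma s^2.
\]
Since $s\,|\|Z\|-s|\le|\|Z\|^2-s^2|$, the second assertion follows. For the third, apply (\ref{change}) to $f(x)=\e^{tx^*}$, $|t|\le4$, and use $\e^{4c}=n^{o(1)}$.

b) For $\theta,\theta'\in\Theta_n$, the two Winsorized residuals of a point $x$ coincide if $|x|>2c$, and otherwise they differ by $O(c|\theta-\theta'|)$. Hence
\begin{equation}\label{lip}
\|g_\theta(x)-g_{\theta'}(x)\|\lesssim c^2|\theta-\theta'|\,\|g(x)\|.
\end{equation}
We have $W_\theta-Z-m_\theta=\sqrt n(\BE_n-P)(g_\theta-g)$. Take a net in $\Theta_n$ with mesh $n^{-11/20}$ and $O(n^{3/10})$ points. The maximum of the squared norm over the net has expectation $O(n^{3/10-4/5}c^4P\|g\|^2)$. Passing to the nearest net point costs $O(n^{-1/20}c^2(\BE_n+P)\|g\|)$. Since $P\|g\|^2\lesssim r_n^2\Gamma$, b) follows.

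c) We have $\Phi g_\theta=\Phi(f_\theta g)$, where
\[
f_\theta(y)=\frac{\tau\varphi(\mu+\tau y)}{\varphi(y)}=1-\mu y+(\tau-1)(1-y^2)+O(|\theta-\theta_0|^2)\quad\text{in }L^2(\Phi).
\]
So Lemma \ref{lemweight} b) gives $\Phi g_\theta-\Phi g=A(\theta-\theta_0)+O(n^{-4/5})$ with bounded $A$. By (\ref{lip}) and the Cauchy--Schwarz inequality, the remaining term satisfies
\[
\sqrt n\,\|(P-\Phi)(g_\theta-g)\|\lesssim n^{1/10}c^2H(P,\Phi)\big(P\|g\|^2+a_n\big)^{1/2}=o(\sqrt\Gamma).
\]
\qed

\medskip

Under $H_0$ we may take $P=\Phi$. Then $\Gamma=1$, $m_{\theta_0}=0$ and $\hat\theta-\theta_0=O_\PP(n^{-1/2})$, and Lemma \ref{lemnoise} gives the following.

\begin{coro}\label{cornull}
Under $H_0$, $\sqrt{T_n^*}=\sqrt{a_n}+O_\PP(1)$ and $\|W_{\hat\theta}\|_0=O_\PP(1)$. In particular, $\sqrt{q_n}\le\sqrt{a_n}+C$.
\end{coro}

\section{Consistency at the optimal rate}\label{secopt}

The two theorems of this section form the main result.

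\begin{theo}\label{thupper}
If $P_n\in\IK$ and $nd^2(P_n)/(\log n)^{1/4}\to\infty$, then $\PP(T_n^*>q_n)\to1$ under $P_n$.
\end{theo}

\begin{theo}\label{thlower}
Let $\rho_n=o((\log n)^{1/4})$. For every sequence of level-$\alpha$ tests there are self-decomposable laws $P_n$ such that $nd^2(P_n)\ge\rho_n$ for large $n$ and the power at $P_n$ is at most $\alpha+o(1)$. They can be chosen with $\sigma^2\to1$ and $\int\min(x^2,1)\,\dd\nu\to0$.
\end{theo}

Thus the minimax separation rate for $d^2$ is $(\log n)^{1/4}/n$ on $\IK$, on the self-decomposable laws, and on the jump diffusions described in Section \ref{intro}. Since the sequence in Theorem \ref{thupper} is arbitrary, the result is uniform: any prescribed power is reached at all $P\in\IK$ with $nd^2(P)\ge C'(\log n)^{1/4}$, where $C'$ depends only on $K$, $\alpha$ and that power.

The proof of Theorem \ref{thupper} needs the fact that no choice of location and scale can hide the jumps. This is the content of the next lemma, whose proof is postponed to Section \ref{secproofs}.

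\begin{lemma}\label{lembulk}
Let $P=P_n\in\IK$ be standardized with $\delta+\lambda\to0$, and let $\eta_n\to0$. For large $n$ and all $\theta$ with $|\theta-\theta_0|\le\eta_n$,
\[
\sqrt n\,\big(|\theta-\theta_0|+\delta+\lambda\big)\lesssim\|m_\theta\|_0+1.
\]
\end{lemma}

{\sc Proof of Theorem \ref{thupper}.} Suppose that, along a subsequence, the probability of acceptance under $P=P_n$ stays bounded away from zero. We show that $nd^2(P)=O(r_n)$ along this subsequence. Let $F$ be the distribution function of $P$ and $F_n$ the empirical distribution function. By the Dvoretzky--Kiefer--Wolfowitz inequality, the probability of
\[
\Omega_n=\big\{T_n^*\le q_n,\ \sup|F_n-F|\le n^{-1/2}\log n\big\}
\]
is bounded away from zero, too.

\emph{Step 1: reduction to standardized laws.} Since $q_n\lesssim r_n^2$, for every sequence of samples from $\Omega_n$ the convex functions $M_n^*$ converge to $\e^{t^2/2}$ in $L^2([-4,4])$, hence pointwise on $(-4,4)$. By the continuity theorem for moment generating functions, the empirical law of the $Y_{n,j}^*$ converges to $\Phi$, and so does that of the $Y_{n,j}$. Therefore
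\[
\sup_x|F(\overline X_n+S_nx)-\Phi(x)|\to0\quad\text{uniformly on }\Omega_n.
\]
So affine images of $P$ converge to $\Phi$. By invariance and Section \ref{secdist}, we may assume that $P$ is standardized with $\delta+\lambda\to0$. The last display then shows that $\hat\theta\to\theta_0$ uniformly on $\Omega_n$.

\emph{Step 2: a crude rate.} For $|t|\le4$ and any $\theta$, the function $x\mapsto g_\theta(x)(t)$ is monotone and bounded by $\e^{4c}=n^{o(1)}$. Integration by parts gives $\sup_\theta\|W_\theta-m_\theta\|_0\le n^{o(1)}$ on $\Omega_n$, and so $\|m_{\hat\theta}\|_0\le n^{o(1)}$ there. By Lemma \ref{lembulk},
\begin{equation}\label{crude}
\delta+\lambda\le n^{-2/5},\qquad\hat\theta\in\Theta_n\ \text{ on }\Omega_n.
\end{equation}
Theorem \ref{thdist} yields $H^2(P,\Phi)\lesssim\delta^2+\lambda\lesssim n^{-2/5}$, so Lemma \ref{lemnoise} applies. It suffices to show that $\Gamma$ is bounded. Assume that $\Gamma\to\infty$ along a further subsequence.

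\emph{Step 3: the signal.} Let $\theta\in\Theta_n$ and $B_\theta=\|m_\theta\|+\sqrt\Gamma$. Lemma \ref{lembulk} and Lemma \ref{lemnoise} c) give $\sqrt n(\delta+\lambda)\lesssim B_\theta$ and $\|m_{\theta_0}\|\lesssim B_\theta$. By Lemmas \ref{lemsmall} and \ref{lemweight} and by (\ref{crude}),
\[
\|\e^{-\lambda}Qg-\Phi g\|\lesssim\lambda+\delta+\delta^3\sqrt n\lesssim\lambda+\delta.
\]
So (\ref{decomp}) implies $\sqrt n\,\|(Q*G)g\|\lesssim B_\theta$. Now $G\ge\e^{-\lambda}\nu_>$, $\Phi\le2(Q+R)$, and $g$ is positive. Therefore
\[
\sqrt n\,\Big\|\int gp\,\Big\|\lesssim\sqrt n\,\|(Q*G)g\|+n\lambda\delta^3\lesssim B_\theta.
\]
By Theorem \ref{thdist} and Lemma \ref{lemweight} c),
\[
\Gamma r_n=nH^2(P,\Phi)\lesssim n\delta^2+nJ\lesssim\|m_\theta\|^2+\Gamma+r_n.
\]
Both $\Gamma$ and $r_n$ tend to infinity, so that, by Lemma \ref{lemnoise} c),
\begin{equation}\label{signal}
\inf_{\Theta_n}\|v_\theta\|^2\gtrsim\Gamma r_n.
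\end{equation}

\emph{Step 4: the noise.} All $v_\theta$ lie in a nonrandom subspace of dimension at most three. By Lemma \ref{lemnoise} a), the projection $Z'$ of $Z$ onto it satisfies $\|Z'\|^2=O_\PP(\Gamma)$. Using $\sqrt{a_n}\lesssim r_n$, we obtain, uniformly on $\Theta_n$,
\[
\|Z+v_\theta\|^2\ge\|Z\|^2+\tfrac12\|v_\theta\|^2-2\|Z'\|^2=a_n+\tfrac12\|v_\theta\|^2+O_\PP\big(r_n\sqrt\Gamma+\Gamma\big).
\]
On $\Omega_n$, however, Lemma \ref{lemnoise} b), c) and Corollary \ref{cornull} give
\[
\|Z+v_{\hat\theta}\|^2\le\big(\sqrt{q_n}+o_\PP(\sqrt\Gamma)\big)^2\le a_n+O_\PP\big(r_n\sqrt\Gamma+\Gamma\big).
\]
As $r_n\sqrt\Gamma+\Gamma=o(\Gamma r_n)$, these two bounds and (\ref{signal}) force $\PP(\Omega_n)\to0$, a contradiction. \qed

\bigskip

{\sc Proof of Theorem \ref{thlower}.} For integers $j\in[c/8,c/4]$, let
\[
\nu^{(j)}(\dd x)=b_jx^{-1}{\bf 1}\{0<x\le j\}\,\dd x,\qquad b_j=n^{-1/2}j^2\e^{-j^2/2}.
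\]
For a set $S$ of such integers, let $P_S$ be the standardized law with L\'evy measure $\sum_{j\in S}\nu^{(j)}$. It is self-decomposable, because $x$ times its L\'evy density is nonincreasing on $(0,\infty)$. Uniformly in $S$, both $\int\min(x^2,1)\,\dd\nu$ and $\delta+\lambda$ are $o(n^{-1/2})$. The function $p$ of $P_S$ is $p_S=\sum_{j\in S}p_j$, where $p_j=\int_1^j\varphi(\cdot-a)\,\nu^{(j)}(\dd a)$, and
\begin{equation}\label{gram}
n\int\frac{p_ip_j}\varphi=nb_ib_j\int_1^i\!\!\int_1^j\frac{\e^{aa'}}{aa'}\,\dd a'\,\dd a\asymp nb_ib_j\frac{\e^{ij}}{(ij)^2}=\e^{-(i-j)^2/2}.
\end{equation}
The norm of $\varphi(\cdot-a)/\varphi$ in $L^3(\Phi)$ is $\e^{a^2}\le n^{1/8}$ for $0\le a\le c/4$. Hence
\begin{equation}\label{jlow}
J\ge\int\frac{p_S^2}\varphi-\int\frac{p_S^3}{\varphi^2}\ge\int\frac{p_S^2}\varphi-\lambda^3n^{3/8}.
\end{equation}
The last term is $o(1/n)$, so (\ref{gram}) and Theorem \ref{thdist} give $nd^2(P_S)\gtrsim|S|$.

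Choose integers $k=k_n\to\infty$ with $\rho_n=o(k)$ and $k=o(r_n)$, and put $l=\lfloor c/(20k)\rfloor$. Then $l/k\to\infty$. In $[c/8,c/4]$, take $k$ blocks of $l$ consecutive integers with mutual distances at least $l$. Let $S$ consist of one uniformly chosen point from each block, the choices being independent. Then $nd^2(P_S)\ge\rho_n$ for all $S$ if $n$ is large.

By (\ref{pcirc}), replacing $P_S$ with $P_S^\circ$ changes the power of any test by $o(1)$. Let $L_n$ be the density, with respect to $\Phi^{\otimes n}$, of the average of $(P_S^\circ)^{\otimes n}$ over $S$. For two sets $S,S'$ with large-jump intensities $\lambda,\lambda'$,
\[
\int\frac{(\varphi+p_S)(\varphi+p_{S'})}{(1+\lambda)(1+\lambda')\varphi}\le1+\int\frac{p_Sp_{S'}}\varphi.
\]
If $S'$ is an independent copy of $S$, then (\ref{gram}) gives
\[
\Phi^{\otimes n}L_n^2\le\BE\exp\Big(C\sum_{i\in S,\,j\in S'}\e^{-(i-j)^2/2}\Big)\le\exp\big(Ck^2\e^{-l^2/2}\big)\Big(1+\frac Cl\Big)^k\to1.
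\]
Here the first factor accounts for pairs from different blocks and the second for pairs from the same block. So $L_n\to1$ in mean square, and the average power is at most $\alpha+o(1)$. Choose an $S$ at which the power does not exceed its average. \qed

\section{The case of a log-convex L\'evy density}\label{secconvex}

The L\'evy densities in the last proof have many steps. Let ${\cal C}$ be the class of infinitely divisible laws whose L\'evy measure has a density that is log-convex or zero on each half-line. Such a density is monotone on each half-line, so ${\cal C}\subset{\cal I}_1$. The class ${\cal C}$ contains the extended generalized gamma convolutions, and thus all the laws named at the beginning of Section \ref{intro}, see \cite{bondesson}.

We supplement $T_n^*$ with its central part and with the classical maximum residual,
\[
U_n=n\int_{-4}^4\big(M_n^*(t)-M_0^*(t)\big)^2w(t)\,\dd t,\qquad V_n=\max_j|Y_{n,j}|.
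\]
The \emph{combined test} rejects $H_0$ if one of $T_n^*$, $U_n$, $V_n$ exceeds the $(1-\alpha/3)$-quantile of its null distribution. It has level $\alpha$, and it inherits the property stated in Theorem \ref{thupper}.

\begin{theo}\label{thconvex}
If $P_n\in{\cal C}$ and $nd^2(P_n)\to\infty$, the power of the combined test at $P_n$ tends to one.
\end{theo}

Against all of ${\cal C}$, one test thus needs only a bounded multiple of the sample size required by the best test for the given alternative.

\medskip

{\sc Proof.} Suppose that the probability of acceptance stays bounded away from zero along a subsequence. By the proof of Theorem \ref{thupper}, we may assume that $P=P_n$ is standardized, that (\ref{crude}) holds, and that $\Gamma=O(1)$. The critical value of $U_n=\|W_{\hat\theta}\|_0^2$ is bounded by Corollary \ref{cornull}. By Lemma \ref{lemnoise} a) and b), $\|m_{\hat\theta}\|_0=O(1)$ on a part of $\Omega_n$ of positive probability, and Lemma \ref{lembulk} gives
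\[
\delta+\lambda=O(n^{-1/2}).
\]
In view of Theorem \ref{thdist}, it remains to prove $J=O(1/n)$.

Define $b_0$ by $n\overline\Phi(b_0)=\alpha/10$, and put $b=b_0+2/c$. Then $n\overline\Phi(b)\asymp1$. A union bound shows that the critical value of $V_n$ is eventually at most $b_0+1/c$. So acceptance and $\hat\theta\in\Theta_n$ imply $\max_j|X_j|\le b$. This forces $P(|x|>b)=O(1/n)$. From $P\ge\e^{-\lambda}(\frac12\Phi-R)*\nu_>$ we conclude
\begin{equation}\label{tail}
\int_{|x|>b}p=O(1/n).
\end{equation}
We must still bound $\int_{|x|\le b}p^2/\varphi$. By symmetry it suffices to treat the positive jumps, whose density we call $\ell$. Let $p_1$ and $p_2$ be the contributions to $p$ of the jumps in $(1,0.55b]$ and in $(0.55b,\infty)$, respectively.

The ratio $p_2(x)/\varphi(x)=\int_{0.55b}^\infty\e^{ax-a^2/2}\ell(a)\,\dd a$ is nondecreasing, so by (\ref{tail}) it is $O(1)$ at $x=b$. For $x\le b$ it is then $O(\e^{-0.55b(b-x)})$, while $\varphi(x)\le\varphi(b)\e^{b(b-x)}$. Hence $\int_{x\le b}p_2^2/\varphi=O(\varphi(b)/b)=O(1/n)$.

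For $p_1$, Minkowski's inequality gives
\begin{equation}\label{mink}
\Big(\int\frac{p_1^2}\varphi\Big)^{1/2}\le\e^2\lambda+\int_2^{0.55b}\e^{a^2/2}\ell(a)\,\dd a.
\end{equation}
As $\ell$ is nonincreasing, $\ell(2)\le\lambda$ and $\ell(0.7b)\,\overline\Phi(0.3b+1)\le\int_b^\infty p$. Since $\log n\sim b^2/2$, (\ref{tail}) yields $\ell(0.7b)\le n^{-1/2}\e^{-0.2b^2}$ for large $n$. By log-convexity,
\[
\ell(a)=O\big(n^{-1/2}\e^{-0.28b(a-2)}\big),\qquad2\le a\le0.7b.
\]
On $[2,0.55b]$ we have $a^2/2\le2+(a-2)(0.275b+1)$. So the right-hand side of (\ref{mink}) is $O(n^{-1/2})$. \qed

\section{The proofs of Lemmas \ref{lemsmall} and \ref{lembulk}}\label{secproofs}

{\sc Proof of Lemma \ref{lemsmall}.} We may assume $\delta>0$. Apply (\ref{class}) with $s^2=1/(2K)$. If its premise fails, then $\sigma^2+\int_{|x|\le1}x^2\,\dd\nu_1\ge s^2-\lambda$. If it holds, then $\int_{|x|\le1}x^2\,\dd\nu_2\le1/2+2K\kappa_4$. For small $\eta$, both cases give
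\[
\sigma^2+\int_{|x|\le1}x^2\,\nu_1(\dd x)\ge2\gamma,\qquad\gamma=\frac1{8K}.
\]
We first split $Q$ into nonnegative measures $Q'$ and $Q''$ with
\begin{equation}\label{split}
Q''(\RR)\lesssim\delta^5,\qquad\int_{|u|>\delta^{-1/2}}|\widehat{Q'}(u)|\,\dd u\lesssim\delta^4.
\end{equation}
If $\sigma^2\ge\gamma$, take $Q''=0$. Otherwise let $\ell(x)$, $x>0$, be the sum of the densities of $\nu_1$ at $x$ and $-x$, and put $b=(2\delta/\gamma)^{1/2}$. For small $\eta$ we have $b\le\gamma/4$. Since $\int_{b<|x|\le1}x^2\,\dd\nu\le\kappa_4/b^2\le\gamma/2$, we have $\int_0^bx^2\ell(x)\,\dd x\ge\gamma/2$. Hence
\[
a=\sup\{x\in(0,b]:x^2\ell(x)\ge1\}
\]
is well defined, $\int_0^ax^2\ell(x)\,\dd x\ge\gamma/4$, and $\ell(a-)\ge a^{-2}$. By monotonicity, $\nu\ge\omega U$, where $\omega=1/(2a)\gtrsim\delta^{-1/2}$ and $U$ is the uniform law on one of the intervals $(0,a)$, $(-a,0)$.

So $Q$ has a compound Poisson factor with L\'evy measure $\omega U$. Let $Q''$ be the part of $Q$ on which this factor has at most one jump. Its mass is $(1+\omega)\e^{-\omega}$. Since $1-\cos y\ge y^2/3$ for $|y|\le1$,
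\[
|\widehat{Q'}(u)|\le\e^{-\gamma u^2/12}+(1+\omega)\e^{-\omega},\qquad|u|\le1/a=2\omega.
\]
For $|u|>1/a$ we have $|\widehat U(u)|\le0.96$, and hence
\[
|\widehat{Q'}(u)|\le\e^{-\omega}\sum_{k\ge2}\frac{(\omega|\widehat U(u)|)^k}{k!}\le\omega^2|\widehat U(u)|^2\e^{-\omega/25}.
\]
As $\int|\widehat U|^2=4\pi\omega$, (\ref{split}) follows.

By Taylor's formula, $\widehat Q(u)=\exp(-u^2/2+\rho(u))$ with
\[
\rho(u)=\frac{\kappa_3}6(\ii u)^3+(\ii u)^4\,\widehat\chi(u),
\]
where $\chi$ is a measure on $[-1,1]$ of mass $\kappa_4/24$. Thus $|\rho(u)|\le\delta(1+u^4)$, and ${\rm Re}\,\rho(u)\le u^2/24$ for $|u|\le\delta^{-1/2}$. In that range,
\[
\Big|\widehat Q(u)-\e^{-u^2/2}\sum_{k=0}^3\frac{\rho(u)^k}{k!}\Big|\le\delta^4(1+u^4)^4\e^{-u^2/4}.
\]
The function $\e^{-u^2/2}\rho(u)^k$ is the Fourier transform of $D^k\varphi$, where $Df=-\kappa_3f'''/6+\chi*f^{(4)}$. For $k=1,2,3$,
\[
|D^k\varphi(x)|\lesssim\delta^k(1+|x|)^{12}\e^{3|x|}\varphi(x)\lesssim\delta\,\e^{4|x|}\varphi(x).
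\]
By Fourier inversion and (\ref{split}), $Q'$ has a density $q'$ with
\[
|q'(x)-\varphi(x)|\le C\delta\,\e^{4|x|}\varphi(x)+C\delta^4.
\]
Let $R$ be the sum of $Q''$, of $C\delta^4$ times Lebesgue measure on $\{|x|\le1/\delta\}$, and of the restriction of $Q+\Phi$ to $\{|x|>1/\delta\}$. Since $\int\e^{|x|}\,\dd Q\le C$, its mass is $O(\delta^3)$, and the first inequality of the lemma holds. The second follows if we add to $R$ the restriction of $\Phi$ to $\{C\delta\e^{4|x|}>1/2\}$, which also has mass $O(\delta^3)$.

Finally, for nonnegative numbers, $|q-\varphi|\le f+r$ implies $(\sqrt q-\sqrt\varphi)^2\le4f^2/\varphi+2r$. The singular part of $Q$ is dominated by $R$. So $H^2(Q,\Phi)\lesssim\delta^2$. \qed

\bigskip

{\sc Proof of Lemma \ref{lembulk}.} Put $\varepsilon=|\theta-\theta_0|+\delta+\lambda$, and let $\xi$ have law $Q$. For $|s|\le4$ and $a\in\RR$, define
\[
\xi_a=\Big(\frac{\xi+a-\mu}\tau\Big)^*,\qquad\Psi_a(s)=\e^{-s^2/2}\,\BE\,\e^{s\xi_a},\qquad\Psi(s)=\e^{-s^2/2}(Pg_\theta)(s).
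\]
By (\ref{decomp}), $\Psi=\e^{-\lambda}\Psi_0+\int\Psi_a\,G(\dd a)$. Each exponential moment of $Q$ is bounded and $Q\to\Phi$. So $\Psi_a(s)\to\e^{sa}$, uniformly in $|s|\le4$, $|a|\le20$ and $|\theta-\theta_0|\le\eta_n$.

Lemma \ref{lemsmall} gives $Q(|x|>0.9c)\lesssim n^{-4/5}+\delta^3$. By H\"older's inequality with exponents $4$ and $4/3$, omitting the Winsorization changes $\Psi_0$ by $O(n^{-3/5}+\delta^2)$. In the same way, $M_0^*(s)=\e^{s^2/2}+O(n^{-3/5})$. The logarithm of the moment generating function of $Q$ is $s^2/2+\kappa_3s^3/6+B(s)$, where
\[
B(s)=\int_{|x|\le1}\Big(\e^{sx}-\sum_{k=0}^3\frac{(sx)^k}{k!}\Big)\nu(\dd x),
\]
and $|B|+|B'|\lesssim\kappa_4$ on bounded sets. Using also $G([-1,1])\le\lambda^2$, we arrive at
\begin{equation}\label{expan}
\begin{split}
\Psi(s)-1={}&-\lambda-\mu s-(\tau-1)s^2+\frac{\kappa_3}6s^3\\
&+B(s)+\int_{|a|>1}\Psi_a(s)\,G(\dd a)+O(\varepsilon^2+n^{-3/5}).
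\end{split}
\end{equation}

Fix $t\in[1,2]$ and put
\[
\Lambda f=f(2t)-4f(t)+6f(0)-4f(-t)+f(-2t),\qquad|f|_t=\max_{j=-2,\ldots,2}|f(jt)|.
\]
The functional $\Lambda$ annihilates cubic polynomials, and its value at $s\mapsto\e^{sx}$ is
\begin{equation}\label{sinh}
\big(2\sinh(tx/2)\big)^4=(1-\e^{-t|x|})^4\,\e^{2t|x|}\ge x^4.
\end{equation}
Thus $\Lambda B\ge\kappa_4$. We claim that, for large $n$,
\begin{equation}\label{posit}
\Lambda\Psi_a\ge\tfrac1{10}|\Psi_a|_t,\qquad|a|>1.
\end{equation}
For $|a|\le20$ this follows from (\ref{sinh}), from $(1-\e^{-1})^4>0.15$, and from the uniform convergence noted above. For $a>20$, Chebyshev's inequality gives $\PP(\xi_a\ge10)\ge1/2$, so $\BE\,\e^{t\xi_a}\ge\e^{10}/2$. Hence $\Psi_a(t)\ge2$ and, by Jensen's inequality,
\[
\Psi_a(2t)\ge\e^{-6}\,\BE\,\e^{t\xi_a}\cdot\Psi_a(t)\ge16\,\Psi_a(t).
\]
For $s\le0$ we have $\Psi_a(s)\le\Psi_0(s)\le2$. Therefore $|\Psi_a|_t=\Psi_a(2t)$ and $\Lambda\Psi_a\ge\Psi_a(2t)-8\Psi_a(t)\ge\frac12|\Psi_a|_t$. The case $a<-20$ is symmetric, and (\ref{posit}) is proved.

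Applying $\Lambda$ to (\ref{expan}) now yields
\[
\kappa_4+\int_{|a|>1}|\Psi_a|_t\,G(\dd a)\lesssim|\Psi-1|_t+\varepsilon^2+n^{-3/5}.
\]
By (\ref{expan}) again, the cubic polynomial in its first line obeys the same bound at the five points $jt$, and then so do its coefficients. Hence $\varepsilon\lesssim|\Psi-1|_t+\varepsilon^2+n^{-3/5}$, and the term $\varepsilon^2$ can be absorbed on the left. Square and integrate over $t\in[1,2]$. Since $\Psi(0)=1$ and $w$ is bounded below on $[-4,4]$, this gives $\varepsilon\lesssim\|Pg_\theta-\Phi g\|_0+n^{-3/5}$. \qed

\section{Remarks and open problems}\label{secrem}

\subsection{Remark (Stable jumps)}
Let the data be increments, at step $\Delta\to0$, of a Brownian motion plus an independent symmetric stable process of index $\gamma\in(0,2)$. After standardization, $p(x)$ is of order $\varepsilon(1+|x|)^{-1-\gamma}$, where $\varepsilon=\Delta^{1-\gamma/2}$, and $\delta=O(\varepsilon)$. The curves $p$ and $\varphi$ cross at $|x|\sim(2\log(1/\varepsilon))^{1/2}$. So Theorem \ref{thdist} shows that $d^2(P)$ is of order
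\[
\Delta^{1-\gamma/2}\big(\log(1/\Delta)\big)^{-\gamma/2},
\]
in agreement with the Fisher information found in \cite{aj08}. For the symmetric stable law of index $2-\varepsilon$, the same computation gives $d^2(P)\asymp\varepsilon/\log(1/\varepsilon)$ as $\varepsilon\to0$. By Theorem \ref{thconvex}, the combined test attains both detection boundaries without being told the model.

\subsection{Remark (Classical tests lose a power of $n$)}
Fix $\beta>2$ and choose $\gamma$ with $1/(16(\beta-1))<\gamma<1/16$. Let $P_n$ be standardized, with jumps of the single size $a=c/4$ and intensity $\lambda=n^{-1/2-\gamma}$. Theorem \ref{thdist} and the argument for (\ref{jlow}) give
\[
nd^2(P_n)\asymp n\lambda^2\e^{a^2}=n^{1/8-2\gamma+o(1)}.
\]
With probability tending to one, a sample from $P_n$ arises from a normal sample by shifting $O_\PP(n^{1/2-\gamma})$ points by $a$. This changes the first four sample moments, and the residuals of the other points, by at most $n^{-1/2-\gamma+o(1)}$.

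In $L^2(\e^{-\beta t^2}\dd t)$, the function $t\mapsto\e^{tx}$ has norm proportional to $\e^{x^2/(2\beta)}$, and differentiation in $x$ costs a factor $O(1+|x|)$. The expectation of this norm is finite under $\Phi$, and it is $n^{1/(16(\beta-1))+o(1)}$ under ${\rm N}(a,1)$. By the triangle inequality, $\sqrt{T_{n,\beta}}$ changes by $o_\PP(1)$. Moreover, with probability tending to one, no shifted point exceeds $0.96c$ in absolute value. So the tests based on $T_{n,\beta}$, on skewness and kurtosis, and on $V_n$ all have limiting power $\alpha$, while $T_n^*$ detects $P_n$.

\subsection{Remark (Some regularity is necessary)}\label{remlattice}
Let $P_\omega$ be the infinitely divisible law of $(N_1-N_2+\zeta/10)/\omega$, where $N_1,N_2$ are Poisson with mean $\omega^2/2$, $\zeta$ is standard normal, and all three are independent. As $\omega\to\infty$, $P_\omega$ converges weakly to $\Phi$, but it puts mass at least $0.98$ within distance $1/(4\omega)$ of the lattice $\omega^{-1}\mathbb{Z}$. Hence $d(P_\omega)$ stays bounded away from zero.

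By the local limit theorem, the density of $P_\omega$ is $\varphi(x)h(\omega x)+o(1)$, where $h$ is the 1-periodization of the density of $\zeta/10$. Fix $n$ and average $P_\omega^{\otimes n}$ over $\omega\in[\omega_0,2\omega_0]$. By Weyl's equidistribution theorem, the averaged density converges to $\prod_j\varphi(x_j)$ almost everywhere as $\omega_0\to\infty$, and by Scheff\'e's lemma in $L^1$. So without a condition such as (\ref{class}), no sample size guarantees power above $\alpha$, even at a fixed distance from ${\cal N}$.

\subsection{Remark (Two open problems)}
Theorems \ref{thupper} and \ref{thlower} determine the order of the separation rate. We have not tried to optimize constants, and we make no claim about power at moderate sample sizes. It would be of interest to find the limit of the minimax power when $nd^2(P)/(\log n)^{1/4}$ is bounded below by a given positive number.

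For observations in $\RR^k$, counting directions as in Section \ref{intro} suggests the rate $(\log n)^{k/4}/n$. A proof would require multivariate versions of Lemmas \ref{lemsmall}--\ref{lembulk}.

\end{document}
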